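\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{tcolorbox}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{mdef}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x_\star}
\newcommand{\ys}{y_\star}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

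\title{Certifying Signal Recovery\\ with Non-Expansive Generative Network Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovery guarantees for compressed sensing with a ReLU generative prior rest on deterministic conditions on the weights. For networks with contractive layers the relevant one is the Range Restricted Weight Distribution Condition (R2WDC). Gaussian networks satisfy it at widths nearly linear in the latent dimension $k$, however much their layers contract. We ask when it can be \emph{verified} for a given network of fixed depth, and find that the answer is governed by the total contraction factor $\rho$ of the layers.

We give a deterministic polynomial-time test, sound for arbitrary weights, that certifies the R2WDC and stable recovery from $k$ explicit measurements. It accepts Gaussian networks with high probability when all widths are at least $k^{C\rho^2}$. In the low-degree polynomial model this exponent has the optimal order. If the widths are constant multiples of $k^D$ that first increase and then decrease, and $1<D\le c\rho^2$, then polynomials of degree $k^{1/4}$ cannot separate Gaussian networks from networks that violate the R2WDC. Finally, under the continuous learning with errors assumption and at polynomial widths, one layer that contracts by a power of $k$ rules out any efficient certificate of injectivity, or of efficient recovery under adversarial noise. Under the same assumption, stable recovery cannot be certified for a Gaussian measurement matrix that compresses by a power of $k$.
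\end{abstract}

\section{Introduction}

In compressed sensing with a generative prior \cite{bora}, one observes
\[
b=A\ys+\eta,\qquad A\in\R^{m\times n},\quad m<n,
\]
and knows that the signal $\ys=G(\xs)$ lies in the range of a network
\begin{equation}\label{eq:G}
G(x)=\relu(W_d\cdots\relu(W_2\,\relu(W_1x))).
\end{equation}
Here $W_i\in\R^{n_i\times n_{i-1}}$, $n_0=k$ and $n_d=n$. Although $O(kd\log \max_i n_i)$ Gaussian measurements determine the signal \cite{bora}, inverting such a network is NP-hard in general \cite{lei}. Efficient recovery therefore needs a hypothesis on the weights.

Hand and Voroninski \cite{hand} proposed one, the Weight Distribution Condition, and Huang et al.\ \cite{huang} proved that a subgradient method converges under it. Gaussian weights satisfy this condition if each layer is sufficiently wider than the one before \cite{hand,dask}. Joshi et al.\ \cite{joshi,joshics} allowed contractive layers, at a cost exponential in the depth. Cocola \cite{cocola} reduced the cost to a polynomial by introducing the weaker R2WDC, which holds for Gaussian weights once $n_i\ge k\cdot\mathrm{poly}(d)$ up to logarithms. The R2WDC has since been used to analyze optimal inversion of deep networks \cite{matz}.

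The attraction of a deterministic condition is that it applies to any network, however its weights were obtained. To use it on a given generator, however, one must be able to check it. Experiments on sampled latent codes do not do this, because the guarantee concerns every signal in the range.

The same issue is well studied for sparse signals. A Gaussian matrix has the restricted isometry property of order $s$ with about $s\log n$ rows, and the property can be certified with about $s^2\log n$ rows. There is strong evidence that this quadratic gap is necessary \cite{wbp,dkwb}. For ReLU networks, deciding injectivity is coNP-complete \cite{froese}, and exact verification stays hard when worst-case weights are randomly perturbed \cite{solt}. Those results start from adversarial weights. They do not say whether the recovery conditions can be checked on the Gaussian networks for which they were designed.

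\subsection{Our contributions}

We show that contraction, which hardly affects whether the R2WDC holds, determines whether it can be certified. Define the \emph{total contraction} of the network by
\begin{equation}\label{eq:rho}
\rho=\prod_{i=1}^d\rho_i,\qquad \rho_i=\max\{1,\,n_{i-1}/n_i\}.
\end{equation}
If the widths first increase and then decrease, $\rho$ is the ratio of the largest width to the last one.

\begin{thm}[Informal version of Theorems \ref{thm:sound}, \ref{thm:complete} and \ref{thm:low}]
Fix the depth $d$ and $0<\eps\le 1/2$.
\begin{enumerate}
\item There is a deterministic polynomial-time test such that every accepted network satisfies the R2WDC with constant $\eps$, and every signal in its range is stably and efficiently recoverable from $k$ explicit measurements.
\item The test accepts a Gaussian network with high probability if all widths are at least $k^{C\rho^2}$, where $C=C(d,\eps)$.
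\item Suppose the widths are constant multiples of $k^D$ that first increase and then decrease, and $1<D\le c\rho^2$, where $c=c(d)$. Then there is a distribution of networks that violate the R2WDC with high probability, and that no polynomial of degree $k^{1/4}$ separates from the Gaussian one.
\end{enumerate}
\end{thm}

For these architectures, and with hardness understood in the low-degree model, the largest certifiable contraction is thus of order
\[
\sqrt{\log n/\log k}
\]
once $\log n/\log k$ is large. Unlike the quadratic gap for sparse signals, the gap between validity and certifiability is bounded by no fixed polynomial.

One might hope that a different sufficient condition would be easier to check. For strongly contractive layers, a standard cryptographic assumption excludes this.

\begin{thm}[Informal version of Theorem \ref{thm:lwe}]
Assume that continuous learning with errors (CLWE) is hard. Fix the depth and $c_0>0$, and let $m$ and all widths lie between $k$ and a fixed power of $k$.
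\begin{enumerate}
\item If some layer contracts by a factor $k^{c_0}$, there are networks, computationally indistinguishable from Gaussian ones, that vanish on an open set.
\item There are also such networks whose range contains a signal that no efficient algorithm recovers under vanishing adversarial noise. This holds for $m=o(n'/\log k)$ Gaussian measurements, where $n'$ is the smallest width after the contraction.
\item If $m\le n/k^{c_0}$, there are pairs $(G,A)$, computationally indistinguishable from Gaussian ones, for which $A$ nearly annihilates a signal in the range of $G$.
\end{enumerate}
\end{thm}

Our main technical contribution is a graded moment test. It builds, layer by layer, a chain of subspaces that approximates the range of the network and all its tangent vectors. The rate of approximation is the same at every depth, up to constants. The lower bound hides a perturbation in the part of a tangent vector that low-degree polynomials miss, and this is why the two exponents agree.

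Several ingredients come from earlier work. Moment tests that certify Gaussian-like behavior are used in testable learning \cite{rv,gkk}, and we approximate the step function by Fourier mollification \cite{knw,dkn}. Our decoder for $k$ measurements is the PLUGIn iteration \cite{joshi}. The low-degree bound follows the quiet planting approach to certification \cite{bkw,kwb}, with a hidden non-Gaussian direction as in \cite{dks} and the samplewise expansion of \cite{bbhls}. CLWE was introduced in \cite{brst}, applied to periodic neurons in \cite{szb}, and used by Goldwasser et al.\ \cite{gkvz} to hide backdoors in random Fourier features. Theorem \ref{thm:lwe} adapts this last idea to a contractive ReLU layer. For backdoors in Gaussian projections, see also \cite{brv}.

\subsection{Organization of the paper}

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:alg} states the certification problem and the test. Section \ref{sec:det} gives the consequences of passing the test. Section \ref{sec:rand} treats Gaussian networks and contains both lower bounds. All proofs are in the appendix.

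\section{Preliminaries}\label{sec:prelim}

Let $G_i$ be the map computed by the first $i$ layers, with $G_0(x)=x$. Let $W_{+,r}$ be the matrix obtained from $W$ by zeroing each row whose inner product with $r$ is not positive. Set
\[
\Lambda_{i,x}=(W_i)_{+,G_{i-1}(x)}\Lambda_{i-1,x},\qquad M_i=W_iM_{i-1},\qquad \Lambda_{0,x}=M_0=I_k .
\]
We write $\gamma$ for the standard Gaussian measure and
\[
Q_{r,s}=\E_{w\sim\gamma}\big[\one_{\ip wr>0}\one_{\ip ws>0}\,ww^T\big].
\]
This is the matrix used in \cite{hand,cocola}. For $r\neq0$ we have $Q_{r,r}=I/2$.

A \emph{flag of length $L$} in $\R^p$, where $L$ is a power of two, is a chain of subspaces
\[
S_1\subseteq S_2\subseteq S_4\subseteq\cdots\subseteq S_L .
\]
Indices of a flag are always powers of two. Choose an orthonormal basis $(e_j)$ of $S_L$ that contains a basis of each $S_\ell$, and let $\ell_j$ be the smallest index with $e_j\in S_{\ell_j}$. The \emph{graded degree} of the monomial $\prod_j\ip w{e_j}^{a_j}$ is $\sum_ja_j\ell_j$. We denote by $\Pol_T$ the span of the monomials of graded degree at most $T$.

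This space does not depend on the choice of basis, and $\Pol_T\Pol_{T'}\subseteq\Pol_{T+T'}$. If $H_a$ is the normalized Hermite polynomial of degree $a$, the products $\prod_jH_{a_j}(\ip w{e_j})$ with $\sum_j a_j\ell_j\le T$ form an $L^2(\gamma)$-orthonormal basis of $\Pol_T$.

Finally, let $w_1,\dots,w_{n_i}$ be the rows of $\sqrt{n_i}\,W_i$, and let $\mu_i$ be their empirical measure. For a function $f$ on $\R^{n_{i-1}}$ put
\[
\ev_i(f)=n_i^{-1/2}\big(f(w_1),\dots,f(w_{n_i})\big).
\]
Then $\|\ev_i(f)\|=\|f\|_{L^2(\mu_i)}$.

\section{Problem statement and certification algorithm}\label{sec:alg}

\begin{tcolorbox}
\begin{center}\textbf{CERTIFICATION OF A GENERATIVE PRIOR}\end{center}
\begin{tabular}{rl}
\textbf{Given}: & The weights $W_1,\dots,W_d$ of a network $G$.\\
\textbf{Output}: & \textsc{accept} or \textsc{reject}.\\
\textbf{Soundness}: & Every accepted network has the desired property.\\
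\textbf{Completeness}: & A Gaussian network is accepted with high probability.
\end{tabular}
\end{tcolorbox}

Algorithm \ref{alg} makes two spectral checks per layer. One bounds the norm of $W_i$. The other compares the moments of its rows with Gaussian moments, along a flag computed from the preceding layers.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Weights $W_1,\dots,W_d$; an integer $B\ge1$; a power of two $L_\star\ge2$}
$\sigma_i\gets3\sqrt{\rho_i}$ for all $i$, and $L_d\gets L_\star$\;
$L_{i-1}\gets$ the least power of two that is at least $\sigma_i^4L_i$, for $i=d,\dots,1$\;
$S^0_\ell\gets\R^k$ for all $\ell\le L_0$\;
\For{$i=1,\dots,d$}{
Let $\Pol_T$ denote the polynomial spaces of the flag $S^{i-1}$\;
\lIf{$\dim\Pol_{BL_{i-1}}>n_i$}{\textsc{reject}}
$\Phi_i\gets$ the matrix with columns $\ev_i(h)$, for $h$ in the Hermite basis of $\Pol_{BL_{i-1}}$\;
\lIf{$\|W_i\|>\sigma_i$ or $\|\Phi_i^T\Phi_i-I\|>L_\star^{-1/4}$}{\textsc{reject}}
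$S^i_\ell\gets\ev_i(\Pol_{B\ell})$ for all $\ell\le L_i$\;
}
\textsc{accept}\;
\caption{\textsc{Graded moment test}}\label{alg}
\end{algorithm}

We count operations on real numbers throughout. Line 6 requires listing at most $n_i+1$ multi-indices. The remaining steps are polynomial evaluations, Gram--Schmidt orthogonalizations and tests of positive semidefiniteness. For fixed $d$, $B$ and $L_\star$, the running time is therefore polynomial in the number of weights.

\section{Recovery guarantees under deterministic conditions}\label{sec:det}

We first recall the two conditions on which the existing guarantees are based. Write $\mathcal D_i=\{G_i(x)-G_i(y):x,y\in\R^k\}$.

\begin{mdef}[RRIC \cite{hand}]
A matrix $A$ satisfies the Range Restricted Isometry Condition for $G$ with constant $\eps$ if $|\ip{(A^TA-I)u}v|\le\eps\|u\|\|v\|$ for all $u,v\in\mathcal D_d$.
\end{mdef}

\begin{mdef}[R2WDC \cite{cocola}]
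The network $G$ satisfies the R2WDC with constant $\eps$ if
\[
\big|\big\langle\big((W_i)_{+,r}^T(W_i)_{+,s}-Q_{r,s}\big)u,v\big\rangle\big|\le\eps\|u\|\|v\|
\]
for every layer $i$, all $r,s$ in the range of $G_{i-1}$, and all $u,v\in\mathcal D_{i-1}$.
\end{mdef}

When both hold with $\eps$ small in terms of $d$, a subgradient method recovers every signal in the range of $G$ \cite[Theorem 4.4]{cocola}. Our first result shows that Algorithm \ref{alg} certifies these hypotheses. It assumes nothing about how the weights were produced.

\begin{thm}\label{thm:sound}
For every $d\ge1$ and $\eps>0$ there are $B$, $L_\star$ and $C$ with the following property. If $k\ge2$ and Algorithm \ref{alg} accepts $G$, then:
\begin{enumerate}
\item $G$ satisfies the R2WDC with constant $\eps$.
\item A matrix whose rows are an orthonormal basis of $S^d_{L_\star}$ has at most $k^C$ rows and satisfies the RRIC with constant $\eps$.
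\item The matrix $A_\star=M_d^T\in\R^{k\times n}$ has norm at most $2$. For all $\xs,x_0,\eta\in\R^k$ and $b=A_\star G(\xs)+\eta$, the iterates $x_{t+1}=x_t-2^d(A_\star G(x_t)-b)$ satisfy
\[
\|G(x_t)-G(\xs)\|\le\|x_t-\xs\|\le2^{-t}\|x_0-\xs\|+2^{d+1}\|\eta\|.
\]
\end{enumerate}
\end{thm}

\subsection{Approximating the range by a flag}

For a flag of length $L$ and $\theta>0$, define the norm
\[
\|u\|_{(\theta)}=\max\Big\{\|u\|,\ \max_{\ell\le L}\ell^\theta\dist(u,S_\ell)\Big\}.
\]
In $L^2(\gamma)$, polynomials of degree $\ell$ approximate the ReLU with error of order $\ell^{-3/4}$, and its derivative with error of order $\ell^{-1/4}$. We show that these rates persist through the network: points in the range have bounded $(3/4)$-norm, and tangent vectors have bounded $(1/4)$-norm.

A layer can amplify the part of a tangent vector outside $S_L$ by $\sigma_i=3\sqrt{\rho_i}$. This is harmless when $\sigma_iL^{-1/4}$ is small, that is, when $L$ is a large multiple of $\rho_i^2$. Since $\dim S_L=k^{O(L)}$, this accounts for the exponent $\rho^2$.

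Composing ordinary polynomial approximations would multiply their degrees from layer to layer and lose this exponent. The grading prevents the loss. Components far along the flag are expensive, but they are also small, so a low degree in those variables is enough. The next lemma makes this precise.

Given a flag of length $L$ and parameters $B$ and $\sigma\ge1$, call a probability measure $\mu$ \emph{admissible} if
\[
\|\ip wu\|_{L^2(\mu)}\le\sigma\|u\|\quad\text{for all }u,\qquad
\|q\|_{L^2(\mu)}\le2\|q\|_{L^2(\gamma)}\quad\text{for all }q\in\Pol_{BL}.
\]
The measure $\gamma$ is always admissible.

\begin{lemma}\label{lem:approx}
For every $K\ge1$ there are $B_0$ and $K'$ such that the following holds for all $B\ge B_0$, all $\sigma\ge1$ and every flag of length $L$. Let $\|r\|=1$, $\|r\|_{(3/4)}\le K$ and $\|u\|_{(1/4)}\le1$. Let $\ell\le L/\sigma^4$ be a power of two. Then there are $p,q\in\Pol_{B\ell}$ such that, for every admissible $\mu$,
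\[
\|\relu(\ip wr)-p\|_{L^2(\mu)}\le K'\ell^{-3/4},\qquad
\|\one_{\ip wr>0}\ip wu-q\|_{L^2(\mu)}\le K'\ell^{-1/4}.
\]
\end{lemma}

\section{Certification under probabilistic assumptions}\label{sec:rand}

We use the random model of \cite{hand,cocola}.

\begin{assumption}\label{ass:A}
The matrices $W_i$ are independent and have i.i.d.\ $\N(0,1/n_i)$ entries. A Gaussian measurement matrix is independent of them and has i.i.d.\ $\N(0,1/m)$ entries.
\end{assumption}

\begin{thm}\label{thm:complete}
Fix $d$ and $\eps$, and take $B$ and $L_\star$ from Theorem \ref{thm:sound}. There is $C=C(d,\eps)$ such that if $k\ge2$ and
\[
n_i\ge k^{C\rho^2}\qquad(i=1,\dots,d),
\]
then under Assumption \ref{ass:A}, Algorithm \ref{alg} accepts with probability at least $1-1/k$.
\end{thm}

\subsection{Optimality of the exponent for low-degree polynomials}

A sound and complete test distinguishes the Gaussian law $\QQ$ of the weights from any law under which the R2WDC fails with high probability. We construct such a law that low-degree polynomials cannot detect.

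\begin{thm}\label{thm:low}
There is a universal constant $c>0$ with the following property. Fix $d\ge2$, $D>1$ and $a_1,\dots,a_d>0$. Let $n_l=\lceil a_lk^D\rceil$ and $\bar\rho=\max_{i\le j}a_i/a_j$, and suppose that
\[
D\le c\,16^{-d}\,\bar\rho^{\,2}.
\]
Then there is a law $\PP$ on the weights such that, as $k\to\infty$:
\begin{enumerate}
\item With $\PP$-probability $1-o(1)$, the R2WDC fails for every $\eps\le1/2$.
\item Uniformly over polynomials $f$ of degree at most $k^{1/4}$ in the weights,
\[
|\E_\PP f-\E_\QQ f|\le o(1)\sqrt{\Var_\QQ f}.
\]
\end{enumerate}
\end{thm}

\begin{remark}
If the sequence $(a_l)$ is first nondecreasing and then nonincreasing, then $\rho\to\bar\rho$. Theorems \ref{thm:complete} and \ref{thm:low} then locate the critical exponent $D$ at order $\rho^2$, wherever the contraction occurs and however it is spread over the layers. Theorem \ref{thm:low} is unconditional, but it concerns a restricted class of tests. For general algorithms it is evidence of hardness in the sense of \cite{kwb}, and not a proof.
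\end{remark}

\subsection{Strong contraction and arbitrary efficient tests}

\begin{assumption}[CLWE]\label{ass:B}
Let $z$ be uniform on the unit sphere of $\R^\lambda$. Consider polynomially many samples
\[
(g,\ \lambda\ip gz+e \bmod 2\pi),\qquad g\sim\N(0,I_\lambda),\quad e\sim\N(0,1),
\]
which are independent given $z$. No (possibly non-uniform) polynomial-time algorithm distinguishes them with non-negligible advantage from samples whose second coordinate is uniform and independent of $g$.
\end{assumption}

In the normalization of \cite{brst}, this is CLWE with frequency $\lambda/\sqrt{2\pi}$ and noise width $1/\sqrt{2\pi}$. That paper gives a quantum reduction to CLWE from approximating worst-case lattice problems within polynomial factors, whenever the frequency is at least $2\sqrt\lambda$ and its ratio to the noise width is polynomially bounded. See \cite{gvv} for reductions from LWE.

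Call a random network, or a random pair $(G,A)$, \emph{pseudo-Gaussian} if no polynomial-time algorithm distinguishes it with non-negligible advantage from the model of Assumption \ref{ass:A}.

\begin{thm}\label{thm:lwe}
Suppose Assumption \ref{ass:B} holds. Fix $d$ and $c_0\in(0,1]$, and let $m,n_1,\dots,n_d$ lie between $k$ and a fixed power of $k$. Each conclusion below holds with probability $1-o(1)$ as $k\to\infty$.
\begin{enumerate}
\item Suppose $n_i\ge k^{c_0}n_{i+1}$ for some $1\le i<d$. There is a pseudo-Gaussian network that vanishes on a nonempty open set.
\item Suppose in addition that $m=o(\min_{l>i}n_l/\log k)$. There are a pseudo-Gaussian $G$, a signal $\ys$ in its range, a Gaussian $A$ independent of $(G,\ys)$, and a vector $b$ with
\[
\|b-A\ys\|\le k^{-c_0/30}\|\ys\|,
\]
such that any polynomial-time algorithm given $(G,A,b)$ returns $\hat y$ with $\|\hat y-\ys\|\ge c_d\|\ys\|>0$. The constant $c_d$ depends only on $d$.
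\item Suppose $n\ge k^{c_0}m$, with no condition on the contraction of $G$. There are a pseudo-Gaussian pair $(G,A)$ and a nonzero $\ys$ in the range of $G$ with $\|A\ys\|\le k^{-c_0/30}\|\ys\|$.
\end{enumerate}
\end{thm}

In the setting of part 1, an efficient test that accepts only injective networks must therefore reject almost all Gaussian networks. The same holds for the R2WDC with $\eps<1/2$, since it implies $\|G(x)\|^2\ge(1/2-\eps)^d\|x\|^2$.

In part 2 the noise depends on $G$ and $A$, as the deterministic guarantee of \cite{cocola} permits. The obstruction there is computational, since exact minimization of the residual succeeds with $O(k\log k)$ measurements \cite{bora}. Part 3 shows that the RRIC of a Gaussian matrix cannot be certified unless the matrix barely compresses. By contrast, Theorem \ref{thm:sound} certifies $k$ measurements that are adapted to the network.

Our results concern bias-free networks of fixed depth. The constant in Theorem \ref{thm:complete} grows quickly with $d$ and $1/\eps$, so the test is not practical at the sizes of current generators. We leave open the exact exponent for architectures that contract, expand and contract again, where $\rho$ can exceed $\bar\rho$. For constant $\rho$, it is also open whether properties weaker than the R2WDC can be certified at smaller widths.

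\appendix

\section{Roadmap}

Appendix \ref{app:approx} proves Lemma \ref{lem:approx}. Appendix \ref{app:test} proves Theorems \ref{thm:sound} and \ref{thm:complete}. Appendices \ref{app:low} and \ref{app:lwe} prove the two lower bounds and can be read independently of the rest.

\section{Notation}

We write $t^+=\relu(t)$ and $\|f\|_\mu=\|f\|_{L^2(\mu)}$. The orthogonal projection onto $S_\ell$ is $P_\ell$. The symbols $O_P$ and $o_P$ denote bounds in probability as $k\to\infty$, and all limits of random quantities are in probability. We often use the identity
\begin{equation}\label{eq:half}
\E_\gamma\big[\one_{\ip wr>0}\ip wu\ip wv\big]=\tfrac12\ip uv\qquad(r\ne0),
\end{equation}
which follows from the symmetry $w\mapsto-w$.

\section{Proof of Lemma \ref{lem:approx}}\label{app:approx}

In this section $C$ denotes constants that depend only on $K$, and $\mu$ is any admissible measure.

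Let $\theta\in\{1/4,3/4\}$. Since $L\ge\sigma^4\ell$ and $\sigma\ge1$, we have $\sigma L^{-\theta}\le\ell^{-\theta}$. Splitting a vector $v$ into its components in $S_L$ and $S_L^\perp$ gives
\begin{equation}\label{eq:lin}
\|\ip wv\|_\mu\le3\|v\|_{(\theta)},\qquad
\|\ip w{v-P_\ell v}\|_\mu\le3\ell^{-\theta}\|v\|_{(\theta)}.
\end{equation}
If $\ell$ is bounded in terms of $K$, the first inequality allows us to take $p=q=0$. We may therefore assume that $\ell$ is large, and in particular that $\|P_\ell r\|\ge1/2$. Put
\[
t=\ip w{P_\ell r},\qquad e=\ip wr-t,\qquad g=\ip w{P_\ell u}.
\]
By \eqref{eq:lin},
\begin{equation}\label{eq:res}
\|e\|_\mu\le3K\ell^{-3/4},\qquad\|\ip wu-g\|_\mu\le3\ell^{-1/4}.
\end{equation}

\paragraph{Step 1: frequencies up to $\sqrt\ell$ cost graded degree $O(\ell)$.}
For powers of two $j\le\ell$, let $t_j=\ip w{(P_j-P_{j/2})r}$, where $P_{1/2}=0$. Then $t=\sum_jt_j$ and $t_j\in\Pol_j$. Under $\gamma$ the $t_j$ are independent, with standard deviations at most $2Kj^{-3/4}$.

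For $j\le\ell^{5/6}$, let $d_j$ be the least even integer that is at least $(8\mathrm eK)^2\ell j^{-3/2}+4\log_2\ell$. For $j>\ell^{5/6}$, let $d_j=32$. Since $j$ runs over powers of two,
\begin{equation}\label{eq:budget}
\sum_jjd_j\le C\ell\sum_jj^{-1/2}+C\ell^{5/6}\log\ell+64\ell\le C\ell .
\end{equation}
For $|\omega|\le\sqrt\ell$ define
\[
E_\omega=\prod_j\sum_{a<d_j}\frac{(\mathrm i\omega t_j)^a}{a!},\qquad
R_j=\frac{(\sqrt\ell\,t_j)^{d_j}}{d_j!},\qquad R=\prod_j(1+R_j)-1 .
\]
By Taylor's theorem, the $j$th factor of $E_\omega$ differs from $\mathrm e^{\mathrm i\omega t_j}$ by at most $R_j$. Hence $|\mathrm e^{\mathrm i\omega t}-E_\omega|\le R$ everywhere. By \eqref{eq:budget}, both $E_\omega$ and $R$ have graded degree at most $C\ell$.

A standard Gaussian has $L^a$ norm at most $\sqrt a$, and $a!\ge(a/\mathrm e)^a$. Therefore
\[
\|R_j\|_{L^4(\gamma)}\le\Big(4\mathrm eK\sqrt{\ell j^{-3/2}/d_j}\Big)^{d_j}\le C\ell^{-4}.
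\]
For $j\le\ell^{5/6}$ the last step holds because the base is at most $1/2$. For larger $j$ it holds because the base is at most $C\ell^{-1/8}$. Expanding $R$ and using independence gives
\[
\|R\|_{L^4(\gamma)}\le\prod_j\big(1+\|R_j\|_{L^4(\gamma)}\big)-1\le C\ell^{-3}.
\]

Let $h$ be a monomial of degree at most two in $(t,g)$. We choose $B_0$ so that $Rh$ and $E_\omega h$ have graded degree at most $B_0\ell$. Admissibility and H\"older's inequality give $\|Rh\|_\mu\le2\|Rh\|_\gamma\le C\ell^{-3}$.

Now let $\nu$ be a complex measure on $[-\sqrt\ell,\sqrt\ell]$ with total variation $|\nu|$, and put $\hat\nu(t)=\int\mathrm e^{\mathrm i\omega t}d\nu(\omega)$. Then
\begin{equation}\label{eq:band}
\Big\|\hat\nu(t)h-h\int E_\omega\,d\nu(\omega)\Big\|_\mu\le C|\nu|\,\ell^{-3}.
\end{equation}
The approximating polynomial does not depend on $\mu$. It may have complex coefficients, but the admissibility inequality extends to such polynomials by taking real and imaginary parts.

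\paragraph{Step 2: anti-concentration.}
Let $\phi=(1+\ell t^2)^{-1}$. We claim that
\begin{equation}\label{eq:anti}
\E_\mu[\phi\,g^{2a}]\le C\ell^{-1/2},\qquad a=0,1,2.
\end{equation}
Under $\gamma$, the variance of $t$ lies in $[1/4,1]$ and $\E[g^{2a}\mid t]\le C(1+t^4)$. The expectation is then at most $C\int_\R(1+\ell t^2)^{-1}dt$, which proves the claim for $\gamma$.

For general $\mu$, consider
\[
\psi(y)=\int_0^1\mathrm e^{(\mathrm iy-1)\omega}\,d\omega=\frac{1-\mathrm e^{\mathrm iy-1}}{1-\mathrm iy}.
\]
The ratio $|\psi(\sqrt\ell t)|^2/\phi$ lies between two positive universal constants. By \eqref{eq:band}, the function $\psi(\sqrt\ell t)g^a$ is within $C\ell^{-3}$ of one and the same polynomial in $L^2(\mu)$ and in $L^2(\gamma)$. Applying admissibility to that polynomial yields
\[
\|\psi(\sqrt\ell t)g^a\|_\mu\le2\|\psi(\sqrt\ell t)g^a\|_\gamma+C\ell^{-3},
\]
and \eqref{eq:anti} follows.

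\paragraph{Step 3: smoothing the step function.}
Fix a real even Schwartz function $\kappa$ of integral one whose Fourier transform is supported in $[-1,1]$. Let $\Theta(y)=\int_{-\infty}^y\kappa$. Then
\[
\Theta(\sqrt\ell t)=\frac12+t\sqrt\ell\int_0^1\kappa(\tau\sqrt\ell t)\,d\tau=\frac12+t\,\hat\nu(t)
\]
for a measure $\nu$ on $[-\sqrt\ell,\sqrt\ell]$ with $|\nu|\le C\sqrt\ell$. By \eqref{eq:band}, after taking real parts, there are $p,q\in\Pol_{B\ell}$ within $C\ell^{-5/2}$ of $\Theta(\sqrt\ell t)t$ and $\Theta(\sqrt\ell t)g$ in $L^2(\mu)$.

Moreover $(\Theta(y)-\one_{y>0})^2\le C(1+y^2)^{-2}$. By \eqref{eq:anti},
\begin{align*}
\|(\Theta(\sqrt\ell t)-\one_{t>0})t\|_\mu^2&\le C\ell^{-1}\E_\mu\phi\le C\ell^{-3/2},\\
\|(\Theta(\sqrt\ell t)-\one_{t>0})g\|_\mu^2&\le C\,\E_\mu[\phi g^2]\le C\ell^{-1/2}.
\end{align*}
Thus $\|t^+-p\|_\mu\le C\ell^{-3/4}$ and $\|\one_{t>0}g-q\|_\mu\le C\ell^{-1/4}$.

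\paragraph{Step 4: restoring the residuals.}
Since $|(t+e)^+-t^+|\le|e|$, the first claim of the lemma follows from \eqref{eq:res}.

For the second, suppose that $\one_{t+e>0}\ne\one_{t>0}$, so that $|t|\le|e|$. Either $g^2\le\ell e^2$, or else $\ell t^2<g^2$ and hence $(1+g^2)\phi\ge1$. We obtain the pointwise bound
\[
(\one_{t+e>0}-\one_{t>0})^2g^2\le\ell e^2+\phi\,(g^2+g^4).
\]
By \eqref{eq:res} and \eqref{eq:anti}, the right side has $\mu$-mean at most $C\ell^{-1/2}$. Replacing $g$ by $\ip wu$ costs a further $3\ell^{-1/4}$ in $L^2(\mu)$. \qed

\section{Analysis of the test}\label{app:test}

We begin with a dimension count. Suppose a flag satisfies $\dim S_\ell\le N^\ell$ for all $\ell$. An integer $T\ge1$ has $2^{T-1}$ compositions, so there are at most $2^{T-1}N^T$ monomials of graded degree exactly $T$. Hence $\dim\Pol_T\le(2N)^T$. For $k\ge2$, induction on $i$ gives
\begin{equation}\label{eq:dim}
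\dim S^i_\ell\le k^{(2B)^i\ell}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:sound}}

Let $K_0=1$ and $K_i=2\max\{K'(K_{i-1}),3K_{i-1}\}$, with $K'$ from Lemma \ref{lem:approx}. Choose $B\ge\max_{i<d}B_0(K_i)$, and put $\delta=L_\star^{-1/4}$. In this proof $C$ depends only on $d$, and $L_\star$ is taken large in terms of $d$ and $\eps$. Flag norms in $\R^{n_i}$ refer to $S^i$.

If the test accepts, then $\mu_i$ is admissible for the flag $S^{i-1}$ with $\sigma=\sigma_i$. Lemma \ref{lem:approx} therefore applies at layer $i$ for every $\ell\le L_i$.

\paragraph{Propagation through the layers.}
We prove by induction on $i$ that, for all $x\ne0$ and $v\in\R^k$,
\begin{equation}\label{eq:ind}
G_i(x)\ne0,\qquad\|G_i(x)\|_{(3/4)}\le K_i\|G_i(x)\|,\qquad\|\Lambda_{i,x}v\|_{(1/4)}\le C\|v\|.
\end{equation}
This is clear for $i=0$. Assume it for $i-1$, and let $r,s$ be nonzero vectors in the range of $G_{i-1}$. We first show that, for all $u,v\in\R^{n_{i-1}}$,
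\begin{equation}\label{eq:compare}
\big|\big\langle\big((W_i)_{+,r}^T(W_i)_{+,s}-Q_{r,s}\big)u,v\big\rangle\big|\le C\delta\,\|u\|_{(1/4)}\|v\|_{(1/4)}.
\end{equation}

Normalize both flag norms to one, and set $f=\one_{\ip ws>0}\ip wu$ and $f'=\one_{\ip wr>0}\ip wv$. The left side of \eqref{eq:compare} equals $|\E_{\mu_i}ff'-\E_\gamma ff'|$. By \eqref{eq:lin}, $f$ and $f'$ have norm at most $3$ under both measures. Lemma \ref{lem:approx} with $\ell=L_\star$ gives polynomials $q,q'$ within $C\delta$ of them under both measures. The check on $\Phi_i$ gives
\[
|\E_{\mu_i}qq'-\E_\gamma qq'|\le\delta\|q\|_\gamma\|q'\|_\gamma\le C\delta .
\]
This proves \eqref{eq:compare}.

Take $r=s=u=v=G_{i-1}(x)$. For small $\delta$, \eqref{eq:compare} gives $\|G_i(x)\|\ge\|r\|/2$. We also have
\[
G_i(x)=\ev_i(\ip wr^+),\qquad (W_i)_{+,r}u=\ev_i(\one_{\ip wr>0}\ip wu),\qquad S^i_\ell=\ev_i(\Pol_{B\ell}).
\]
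Lemma \ref{lem:approx} and \eqref{eq:lin} therefore yield
\[
\|G_i(x)\|_{(3/4)}\le\tfrac12K_i\|r\|,\qquad\|(W_i)_{+,r}u\|_{(1/4)}\le\tfrac12K_i\|u\|_{(1/4)}.
\]
This closes the induction, so \eqref{eq:ind} and \eqref{eq:compare} hold at every layer.

\paragraph{Proof of part 3.}
Since $M_iv=\ev_i(\ip w{M_{i-1}v})$, induction shows that $M_iv\in S^i_1$ and $\|M_i\|\le(1+\delta)^{i/2}\le2$. In particular $\|M_iv\|_{(1/4)}\le2\|v\|$.

Note that $W^TW_{+,r}=W_{+,r}^TW_{+,r}$. Apply \eqref{eq:compare} with $s=r=G_{i-1}(x)$, where $x\neq0$, to obtain
\[
\|M_i^T\Lambda_{i,x}-\tfrac12M_{i-1}^T\Lambda_{i-1,x}\|\le C\delta,\qquad
\|\Lambda_{i,x}^T\Lambda_{i,x}-\tfrac12\Lambda_{i-1,x}^T\Lambda_{i-1,x}\|\le C\delta .
\]
For small $\delta$ it follows that $\|2^iM_i^T\Lambda_{i,x}-I\|\le1/2$ and $\|\Lambda_{i,x}\|\le1$.

If $\varphi$ is a continuous piecewise linear function of one variable, then $(\varphi^+)'=\one_{\varphi>0}\varphi'$ almost everywhere. Hence
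\begin{equation}\label{eq:segment}
G_i(x)-G_i(y)=\int_0^1\Lambda_{i,\,y+\tau(x-y)}(x-y)\,d\tau .
\end{equation}
It follows that $G_i$ is $1$-Lipschitz and that
\begin{equation}\label{eq:inverse}
\|2^iM_i^T(G_i(x)-G_i(y))-(x-y)\|\le\tfrac12\|x-y\|.
\end{equation}
For $i=d$ this gives $\|x_{t+1}-\xs\|\le\frac12\|x_t-\xs\|+2^d\|\eta\|$, which proves part 3.

\paragraph{Proof of parts 1 and 2.}
By \eqref{eq:inverse}, $\|x-y\|\le2^{i+2}\|G_i(x)-G_i(y)\|$. Together with \eqref{eq:ind} and \eqref{eq:segment}, this gives
\[
\|u\|_{(1/4)}\le C\|u\|\qquad\text{for all }u\in\mathcal D_i .
\]
Inserting this in \eqref{eq:compare} proves the R2WDC with constant $C\delta$. If $r$ or $s$ is zero, both matrices in that condition vanish.

For the matrix $A$ in part 2, $I-A^TA$ is the projection onto $(S^d_{L_\star})^\perp$. Thus $|\ip{(I-A^TA)u}v|\le C\delta^2\|u\|\|v\|$ for $u,v\in\mathcal D_d$. The number of rows is bounded by \eqref{eq:dim}. Taking $C\delta\le\eps$ completes the proof. \qed

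\subsection{Proof of Theorem \ref{thm:complete}}

By construction $L_{i-1}\le162\rho_i^2L_i$. Hence $T:=BL_{i-1}\le162^dBL_\star\rho^2$. Condition on $W_1,\dots,W_{i-1}$, which determine the flag $S^{i-1}$.

Each entry of $\Phi_i^T\Phi_i$ is an average of $n_i$ independent copies of $h(w)h'(w)$, where $h,h'$ belong to an orthonormal family of polynomials of ordinary degree at most $T$. Gaussian hypercontractivity gives $\E h^2h'^2\le9^T$. By the dimension count above,
\[
\E\|\Phi_i^T\Phi_i-I\|_F^2\le\frac{9^T(\dim\Pol_T)^2}{n_i}\le\frac{k^{C'\rho^2}}{n_i},\qquad C'=C'(d,\eps).
\]
For $C>C'$ the dimension check passes. By Markov's inequality, the check on $\Phi_i$ fails with probability at most $L_\star^{1/2}k^{(C'-C)\rho^2}$.

The standard bound on the norm of a Gaussian matrix gives $\|W_i\|\le2+\sqrt{n_{i-1}/n_i}\le\sigma_i$, except with probability $\mathrm e^{-n_i/2}$. For large $C$, these failure probabilities sum over the layers to at most $1/k$. \qed

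\section{Proof of Theorem \ref{thm:low}}\label{app:low}

We correlate the outgoing weights of each neuron in a wide layer with a high-degree function of its incoming weights. The next lemma supplies that function. Here $\E_1$ denotes integration over $y_1$ alone.

\begin{lemma}\label{lem:F}
Let $q\ge1$ be an integer, $\varsigma\in(0,1]$, $y\sim\N(0,I_3)$ and $t=\varsigma y_1+\sqrt{1-\varsigma^2}\,y_2$. There is a function $F:\R^3\to\R$, odd in $y_3$ and bounded together with each of its derivatives, such that
\[
\E_1[Fy_1^a]=0\quad(0\le a<q),\qquad V:=\E_1F^2\le\tfrac12,\qquad\E[F\,\one_{t>0}\,y_3]\ge c\,\varsigma\,q^{-1/4}.
\]
The first two conditions hold for all $(y_2,y_3)$, and $c>0$ is universal.
\end{lemma}

\begin{proof}
Expand $\one_{t>0}=\sum_ac_a(y_2)H_a(y_1)$, and let $U$ be the part with $a\ge q$. Replacing $y_1$ by a $(1-\tau)$-correlated copy and applying Sheppard's formula gives
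\[
J(\tau):=\sum_a\big(1-(1-\tau)^a\big)\E c_a^2=\frac{\arccos(1-\varsigma^2\tau)}{2\pi}\asymp\varsigma\sqrt\tau\qquad(0<\tau\le1).
\]
For $a<q$ we have $1-(1-\tau)^a\le a\tau\le2q\tau\big(1-(1-1/q)^a\big)$. Therefore
\[
\E U^2\ge J(\tau)-2q\tau J(1/q).
\]
Taking $\tau$ to be a small universal multiple of $1/q$ gives $\E U^2\ge c\varsigma q^{-1/2}$.

For fixed $y_2$, the function $\one_{t>0}$ is the indicator of a half-line in $y_1$. Two $(1-\tau)$-correlated standard Gaussians fall on opposite sides of a given point with probability at most $C\sqrt\tau$. Since $1-(1-1/q)^a\ge1/2$ for $a\ge q$, it follows that $\E_1U^2\le Cq^{-1/2}$ for all $y_2$. For a small universal $c'$, the function
\[
F_0=c'q^{1/4}\,U\operatorname{sign}(y_3)
\]
thus satisfies the three displayed conditions, with $\E_1F_0^2\le1/4$.

It remains to make $F_0$ bounded and smooth. Choose bounded functions $b_0,\dots,b_{q-1}$ of $y_1$ with $\E_1[b_aH_{a'}]=\one_{a=a'}$ for $a,a'<q$. Suitable polynomials cut off outside $[-1,1]$ will do. Set
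\[
F_1=F_0\one_{|y_1|\le R}+\sum_{a<q}\E_1\big[F_0\one_{|y_1|>R}H_a\big]\,b_a(y_1).
\]
This function is bounded and satisfies the orthogonality conditions. Because $|c_a|\le1$, $|F_0|$ is bounded by a fixed polynomial in $|y_1|$. Hence $\E_1(F_1-F_0)^2\to0$ uniformly in $(y_2,y_3)$ as $R\to\infty$.

Fix a large $R$, and let $F$ be the image of $F_1$ under the Ornstein--Uhlenbeck semigroup at a small time. The semigroup makes all derivatives bounded. It preserves oddness and the orthogonality conditions, and by Jensen's inequality it preserves the uniform bound on $\E_1F_1^2$. It changes $F_1$ arbitrarily little in $L^2$, so the last condition survives with a smaller $c$.
\end{proof}

\subsection{The planted law}

Choose $i<j$ with $a_i/a_j=\bar\rho$. Let $q=\lceil2D\rceil+2\le5D$ and $\varsigma=2^{-(i-1)/2}$, and take $F$ from Lemma \ref{lem:F}.

Draw all layers other than $W_i$ and $W_{i+1}$ from their Gaussian laws. Independently draw a secret $\vartheta=(s,v,u_j)$, where $(s,v)$ is a uniform orthonormal pair in $\R^k$ and $u_j$ is a uniform unit vector in $\R^{n_j}$. Define
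\[
u_{l-1}=W_l^Tu_l/\|W_l^Tu_l\|\qquad(l=j,\dots,i+2),
\]
and write $u=u_{i+1}$. Thus $u$ is proportional to $\tilde M^Tu_j$, where $\tilde M=W_j\cdots W_{i+2}$ and an empty product is the identity.

Let $E=[e_1,e_2,e_3]$ be the Gram--Schmidt orthonormalization of
\[
M_{i-1}s,\qquad G_{i-1}(s),\qquad\Lambda_{i-1,s}v .
\]
If $i=1$, take instead $e_1=s$, $e_3=v$ and a unit vector $e_2$ orthogonal to both. Call $\vartheta$ \emph{good} if $E$ is well defined and
\[
\|M_{i-1}\|\le\Gamma\|M_{i-1}s\|,\qquad\|\tilde M\|\le\Gamma\|\tilde M^Tu_j\|,
\]
where $\Gamma$ is a large constant depending on $a_1,\dots,a_d$.

Neuron $\nu$ of layer $i$ has incoming weights $w_\nu$, a row of $\sqrt{n_i}W_i$, and outgoing weights $z_\nu$, a column of $\sqrt{n_{i+1}}W_{i+1}$. If $\vartheta$ is not good, draw these from their Gaussian law. Otherwise draw the pairs $(w_\nu,z_\nu)$ independently, by
\begin{equation}\label{eq:plant}
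w_\nu\sim\gamma,\qquad\xi_\nu\sim\N\big(F(E^Tw_\nu),\,1-V(E^Tw_\nu)\big),\qquad z_\nu=\xi_\nu u+(I-uu^T)\tilde z_\nu,
\end{equation}
with independent standard Gaussian vectors $\tilde z_\nu$. This defines $\PP$.

\subsection{The R2WDC fails}

Write $h_l=G_l(s)$, $\dot h_l=\Lambda_{l,s}v$ and $m_l=M_ls$. For $l<i$, \eqref{eq:half} and the law of large numbers give
\[
\|h_l\|^2,\ \|\dot h_l\|^2,\ \ip{h_l}{m_l}\to2^{-l},\qquad\|m_l\|\to1,\qquad\ip{\dot h_l}{h_l},\ \ip{\dot h_l}{m_l}\to0 .
\]
The norms of $M_{i-1}$ and $\tilde M$ are bounded with high probability, and $\|\tilde M^Tu_j\|\to\sqrt{a_{i+1}/a_j}$. So $\vartheta$ is good with probability $1-o(1)$, and in this subsection we may assume that \eqref{eq:plant} is used whenever $E$ is defined.

The limits above give
\[
h_{i-1}=\varsigma\big(\varsigma e_1+\sqrt{1-\varsigma^2}\,e_2\big)+o_P(1),\qquad\dot h_{i-1}=\varsigma e_3+o_P(1).
\]
Let $u_i=\xi/\|\xi\|$. Since $\E\xi_\nu^2=1$ and $F$ is odd in $y_3$, the law of large numbers gives $\|h_i\|^2\to2^{-i}$ and
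\begin{equation}\label{eq:start}
\ip{u_i}{h_i}\to\varsigma\,\E[Ft^+]=0,\qquad
\ip{u_i}{\dot h_i}\to\chi_i:=\varsigma\,\E[F\one_{t>0}y_3]\ge c\,\varsigma^2q^{-1/4}.
\end{equation}

For $i<l\le j$ we can write
\[
\sqrt{n_l}\,W_l=(I-u_lu_l^T)Z_l+R_l\,u_lu_{l-1}^T,\qquad R_l/\sqrt{n_{l-1}}\to1 .
\]
Here $u_l$ is uniform and $Z_l$ is standard Gaussian. They are independent of each other and of $(u_{l-1},h_{l-1},\dot h_{l-1})$. For $l=i+1$ this is \eqref{eq:plant}. For larger $l$ it follows by working backwards from $j$, because $\sqrt{n_l}W_l^Tu_l$ is a standard Gaussian vector independent of $u_l$, of $(I-u_lu_l^T)W_l$ and of all later layers.

Write $u_l=\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian. Suppose that $\ip{u_{l-1}}{h_{l-1}}\to0$, $\ip{u_{l-1}}{\dot h_{l-1}}\to\chi_{l-1}$, $\|h_{l-1}\|^2\to2^{1-l}$ and $\|\dot h_{l-1}\|=O_P(1)$. Then
\begin{align*}
\sqrt{n_l}\,W_lh_{l-1}&=Z_lh_{l-1}+o_P(1)\,\zeta,\\
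\sqrt{n_l}\,W_l\dot h_{l-1}&=Z_l\dot h_{l-1}+\big(\sqrt{a_{l-1}/a_l}\,\chi_{l-1}+o_P(1)\big)\zeta .
\end{align*}
The error term in the first line changes only $o_P(n_l)$ signs. Since $\zeta$ is independent of $Z_l$, the law of large numbers gives the same four properties at layer $l$, with $\chi_l=\frac12\sqrt{a_{l-1}/a_l}\,\chi_{l-1}$. By \eqref{eq:start},
\[
\|\dot h_j\|\ge\chi_j-o_P(1),\qquad\chi_j\ge c\,2^{-d}\,\bar\rho^{\,1/2}(5D)^{-1/4}.
\]
If the constant in the theorem is small enough, then $\chi_j\ge2$.

With probability $1-o(1)$ no preactivation in the first $j$ layers vanishes at $s$. These layers are then linear near $s$, so $\dot h_{l-1}$ is a multiple of a vector in $\mathcal D_{l-1}$. The R2WDC with $\eps\le1/2$ would give $\|\dot h_l\|\le\|\dot h_{l-1}\|$ for $l\le j$, and hence $\|\dot h_j\|\le1$. This proves part 1.

\subsection{The low-degree bound}

Condition on all layers other than $W_i$ and $W_{i+1}$. They have the same law under $\PP$ and $\QQ$. Constants may now depend on $d$, $D$ and $(a_l)$, but not on these layers. Put $N=n_i$.

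The likelihood ratio is $\E_\vartheta\prod_{\nu=1}^N(1+\psi_\vartheta(w_\nu,z_\nu))$. Here $\psi_\vartheta=0$ if $\vartheta$ is not good, and otherwise
\[
\psi_\vartheta(w,z)=\sum_{a\ge1}\Psi_a(E^Tw)H_a(\ip uz),\qquad\Psi_a(y)=\E[H_a(\xi_\nu)\mid E^Tw_\nu=y].
\]
In particular $\Psi_1=F$ and $\Psi_2=(F^2-V)/\sqrt2$. The conditional law of $\xi_\nu$ is Gaussian with bounded mean and variance in $[1/2,1]$, so $\sum_a\|\Psi_a\|_\gamma^2\le C$.

Take two good secrets $\vartheta,\vartheta'$, and set $\alpha=\ip u{u'}$ and $\beta=\|E'^Te_1\|$. Then
\[
\ip{\psi_\vartheta}{\psi_{\vartheta'}}=\sum_{a\ge1}\alpha^a\,\E_\gamma\big[\Psi_a(E^Tw)\Psi_a(E'^Tw)\big].
\]
Write $w=y_1e_1+w^\perp$ and fix $w^\perp$. The function $\Psi_1(E^Tw)$ is orthogonal to all polynomials in $y_1$ of degree less than $q$. By Taylor's theorem, $\Psi_1(E'^Tw)$ is within $C\beta^q|y_1|^q$ of such a polynomial. Likewise $\E_1\Psi_2=0$, and $\Psi_2(E'^Tw)$ is within $C\beta|y_1|$ of a constant. Therefore
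\begin{equation}\label{eq:overlap}
|\ip{\psi_\vartheta}{\psi_{\vartheta'}}|\le C\big(|\alpha|\beta^q+\alpha^2\beta+|\alpha|^3\big).
\end{equation}

Let the two secrets be independent, and set $\alpha=\beta=0$ unless both are good. Goodness gives
\[
|\alpha|\le\Gamma\,\frac{|\ip{u_j}{\tilde Mu'}|}{\|\tilde M\|},\qquad\beta\le\Gamma\,\frac{\|E'^TM_{i-1}s\|}{\|M_{i-1}\|}.
\]
Since $u_j$ and $s$ are uniform on their spheres, $\|\alpha\|_{L^p}\le C\sqrt{p/N}$ and $\|\beta\|_{L^p}\le C\sqrt{p/k}$ for all $p\ge1$. For $p\le k^{1/4}$, H\"older's inequality and \eqref{eq:overlap} give
\[
N\,\|\ip{\psi_\vartheta}{\psi_{\vartheta'}}\|_{L^p}
\le C\Big(\sqrt{pN}\,(p/k)^{q/2}+p^{3/2}k^{-1/2}+p^{3/2}N^{-1/2}\Big)\le Ck^{-1/8},
\]
where we used $N\asymp k^D$ and $q\ge2D+2$.

A polynomial of degree at most $k^{1/4}$ is a sum of functions that each involve at most $k^{1/4}$ of the pairs $(w_\nu,z_\nu)$. Because $\psi_\vartheta$ has mean zero, the projection of the centered likelihood ratio onto such sums has squared norm
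\[
\sum_{1\le p\le k^{1/4}}\binom Np\,\E\ip{\psi_\vartheta}{\psi_{\vartheta'}}^p\le\sum_{p\ge1}\frac{(Ck^{-1/8})^p}{p!}=o(1).
\]
By Cauchy--Schwarz, the conditional means of $f$ under $\PP$ and $\QQ$ differ by at most $o(1)$ times its conditional standard deviation under $\QQ$. Averaging over the other layers proves part 2. \qed

\section{Proof of Theorem \ref{thm:lwe}}\label{app:lwe}

All three parts follow from one lemma. It allows us to prescribe the output of a strongly contractive matrix at a hidden latent code.

\begin{lemma}\label{lem:steer}
In the setting of Theorem \ref{thm:lwe}, let $1\le i\le d$, $N=n_i$ and $k\le m'\le Nk^{-c_0}$. Let $p\in\R^{m'}$ be an efficiently samplable vector with $\|p\|_\infty=O_P(\sqrt{\log k})$. There is a joint law of $p$, $W_1,\dots,W_i$, a matrix $V\in\R^{m'\times N}$ and a point $s\in\R^k$ such that:
\begin{enumerate}
\item The tuple $(p,W_1,\dots,W_i,V)$ is computationally indistinguishable from one in which the matrices are Gaussian and independent of each other and of $p$, with $V$ having entries of variance $1/m'$.
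\item $\|G_i(s)\|\to2^{-i/2}$, and with probability $1-o(1)$,
\[
\big\|2^{i/2}\sqrt{m'}\,VG_i(s)-p\big\|_\infty\le k^{-c_0/25}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\lambda=\lfloor k^{c_0/20}\rfloor$, $\delta=\lambda^{-3}$ and $\Omega=\lambda^4$. Take CLWE samples $(g_\nu,\vartheta_\nu)$, $\nu\le N$, with secret $z\in\R^\lambda$. Identify $\R^\lambda$ with the first $\lambda$ coordinates of $\R^k$, let $x_0$ be the last coordinate vector, and put $s=x_0+\delta z$. The construction below uses the samples but not $z$.

\medskip\noindent\emph{The first $i-1$ layers.}
Draw these from their Gaussian law. Let $X_l$ be the matrix whose columns are the images under $\Lambda_{l,x_0}$ of $x_0$ and of the first $\lambda$ coordinate vectors. By \eqref{eq:half}, given the earlier layers and $G_{l-1}(x_0)\neq0$, the matrix $X_l^TX_l$ has mean $\frac12X_{l-1}^TX_{l-1}$. Its entries have variance $O(\|X_{l-1}\|^4/k)$. Hence $2^lX_l^TX_l=I+O_P(\lambda/\sqrt k)$.

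Let $[r_0,T]$ be the orthonormal polar factor of $X_{i-1}$, with first column $r_0$. It differs from $2^{(i-1)/2}X_{i-1}$ by $O_P(\lambda/\sqrt k)=O_P(\delta^{3/2})$. Here and below, we make an arbitrary choice on the unlikely event that a normalization is undefined.

Next consider the linearization error $e_l=G_l(s)-G_l(x_0)-\delta\Lambda_{l,x_0}z$. For real numbers $t,g,e$,
\[
|(t+\delta g+e)^+-t^+-\delta\one_{t>0}g|\le|e|+\delta|g|\one_{|t|\le\delta|g|}.
\]
If $t$ and $g$ are centered and jointly Gaussian with variances of order one, then $\E[g^2\one_{|t|\le\delta|g|}]=O(\delta)$. To see this, write $g$ as a multiple of $t$ plus an independent Gaussian $g'$. For small $\delta$, the event forces $|t|\le2\delta|g'|$ and $|g|\le2|g'|$.

The conditional mean of $\|e_l\|^2$ is therefore at most $2\|e_{l-1}\|^2+O_P(\delta^3)$, and so $\|e_l\|=O_P(\delta^{3/2})$. With
\[
r=2^{(i-1)/2}G_{i-1}(s),\qquad r_\star=r_0+\delta Tz,
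\]
we conclude that
\begin{equation}\label{eq:linearize}
\|r-r_\star\|=O_P(\delta^{3/2}).
\end{equation}

\medskip\noindent\emph{The matrices $W_i$ and $V$.}
Let the rows of $\sqrt N\,W_i$ be $w_\nu=Tg_\nu+(I-TT^T)\tilde w_\nu$, with fresh standard Gaussian vectors $\tilde w_\nu$. Define
\[
\theta_\nu=\vartheta_\nu+\Omega\ip{w_\nu}{r_0}.
\]
Since $\Omega\delta=\lambda$, this phase equals $\Omega\ip{w_\nu}{r_\star}$ plus independent standard Gaussian noise, modulo $2\pi$.

Draw $p$ and $a\sim\N(0,I_{m'})$ independently, and set
\[
u=\frac{p-a}{\|p-a\|},\qquad\tau=\min\Big\{1,\ \frac{\pi\sqrt{\mathrm e}\,\Omega^2\|p-a\|}{\sqrt{2N}}\Big\}.
\]
Because $\Omega^2\le k^{2c_0/5}$ and $N\ge k^{c_0}m'$, we have $\tau<1$ with probability $1-o(1)$. Let $\xi_\nu$ be the absolute value of a fresh standard Gaussian, multiplied by a random sign with mean $-\tau\cos\theta_\nu$.

Finally, let $f_0$ be the unit vector in the direction of $\relu(W_ir_0)$, and let $\Pi=I-f_0f_0^T$. With a fresh standard Gaussian matrix $Z$, define
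\begin{equation}\label{eq:V}
\sqrt{m'}\,V=af_0^T+\big[(I-uu^T)Z+u\xi^T\big]\Pi .
\end{equation}

\medskip\noindent\emph{Indistinguishability.}
Suppose instead that the $\vartheta_\nu$ are independent and uniform. Then $\xi$ is a standard Gaussian vector independent of $(p,a,Z,W_1,\dots,W_i)$. The bracket in \eqref{eq:V} is consequently a standard Gaussian matrix independent of $(p,a,W_1,\dots,W_i)$. It follows that $V$ is Gaussian and independent of $(p,W_1,\dots,W_i)$. The construction takes time polynomial in $\lambda$, so Assumption \ref{ass:B} gives the first claim.

\medskip\noindent\emph{The value at $s$.}
For CLWE samples, conditionally on $z,p,a$ and the first $i-1$ layers,
\[
\E[\xi_\nu\mid w_\nu]=-\tau\sqrt{2/(\pi\mathrm e)}\,\cos(\Omega\ip{w_\nu}{r_\star}).
\]
Let a vector $\omega$ have components $\omega_\parallel$ and $\omega_\perp$ parallel and orthogonal to $r$. With $\zeta\sim\N(0,1)$,
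\begin{equation}\label{eq:fourier}
\E_\gamma\big[\cos\ip w\omega\,\ip wr^+\big]=\tfrac12\|r\|\,\mathrm e^{-\|\omega_\perp\|^2/2}\,\E\big[|\zeta|\cos(\|\omega_\parallel\|\zeta)\big].
\end{equation}
Repeated integration by parts gives $\E[|\zeta|\cos(y\zeta)]=-\sqrt{2/\pi}\,y^{-2}+O(y^{-4})$.

Take $\omega=\Omega r_\star$. By \eqref{eq:linearize}, $\|\omega_\perp\|^2=O_P(\Omega^2\delta^3)=O_P(1/\lambda)$. Both $\|r\|$ and $\|\omega_\parallel\|/\Omega$ are $1+O_P(\delta)$. Hence
\[
\E[\xi_\nu\ip{w_\nu}r^+]=\frac{\tau}{\pi\sqrt{\mathrm e}\,\Omega^2}\big(1+O_P(1/\lambda)\big).
\]
Put $f=\sqrt2\,\relu(W_ir)=2^{i/2}G_i(s)$. By Chebyshev's inequality and the choice of $\tau$,
\[
\ip\xi f=\|p-a\|\big(1+O_P(1/\lambda)\big)+O_P(1).
\]
With $r_0$ in place of $r$ in \eqref{eq:fourier}, we have $\|\omega_\perp\|=\lambda$. That mean is exponentially small, and so $\ip\xi{f_0}=O_P(1)$.

Since $\|r-r_0\|=O_P(\delta)$ and $N^{-1/2}\le\delta$, we have $\|f-f_0\|=O_P(\delta)$. In particular $\|f\|\to1$. Also $\|p-a\|\ge\sqrt{m'}/2$ with probability $1-o(1)$. Substituting in \eqref{eq:V} gives
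\[
\sqrt{m'}\,Vf=\big(1+O_P(\delta)\big)a+\big(1+O_P(1/\lambda)\big)(p-a)+(I-uu^T)Z\Pi f .
\]
The last term is conditionally Gaussian, with covariance at most $O_P(\delta^2)I$. Therefore $\|\sqrt{m'}Vf-p\|_\infty=O_P(\sqrt{\log k}/\lambda)$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lwe}]
In each part, all matrices not supplied by Lemma \ref{lem:steer} are independent and Gaussian, and $\ys=G(s)$.

\medskip\noindent\emph{Part 1.}
Take $W_{i+1}=V$ and $p=(-1,\dots,-1)$. All preactivations of layer $i+1$ are then strictly negative at $s$, so $G$ vanishes near $s$.

\medskip\noindent\emph{Part 3.}
Take $i=d$, $A=V$ and $p=0$. Then $\|A\ys\|\le2^{-d/2}k^{-c_0/25}$, while $\|\ys\|\to2^{-d/2}$.

\medskip\noindent\emph{Part 2.}
Take $W_{i+1}=V$ and $p\sim\N(0,I)$. Let $y_p$ be the result of applying layers $i+2,\dots,d$ to the vector $2^{-i/2}n_{i+1}^{-1/2}\relu(p)$. An independent Gaussian layer, or the matrix $A$, enlarges a given distance by a factor $O_P(1)$. Hence
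\[
\|\ys-y_p\|+\|A\ys-Ay_p\|=O_P(k^{-c_0/25}),\qquad\|\ys\|\to2^{-d/2}.
\]
Obtain $b$ from $Ay_p$ by rounding each coordinate to the nearest multiple of $1/(km)$ in $[-2,2]$. Then $b$ satisfies the required noise bound with probability $1-o(1)$, and it takes at most $\mathrm e^{O(m\log k)}$ values.

Consider first the experiment in which $G$ is truly Gaussian and independent of $p$. Let $p'$ be an independent copy of $p$, and let $n'=\min_{l>i}n_l$. We claim that
\begin{equation}\label{eq:smallball}
\Pr\big(\|y_p-y_{p'}\|\le2c_d'\big)\le d\,\mathrm e^{-cn'}
\end{equation}
for some $c_d'>0$ that depends only on $d$.

By Chernoff's bound, $\|\relu(p)-\relu(p')\|\ge c\sqrt{n_{i+1}}$, except with probability $\mathrm e^{-cn'}$. For two vectors $r,r'$ with nonnegative entries, a standard Gaussian $w$ has nonnegative inner product with both with probability at least $1/4$. With probability at least $1/6$, it satisfies in addition $|\ip w{r-r'}|\ge\|r-r'\|/10$. By Chernoff's bound again, each later layer retains a fixed fraction of the distance, except with probability $\mathrm e^{-cn'}$. This proves \eqref{eq:smallball}.

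Let $\varpi(G)$ be the probability of the event in \eqref{eq:smallball} conditionally on $G$. Any fixed ball of radius $c_d'$ contains $y_p$ with conditional probability at most $\sqrt{\varpi(G)}$. Given $G$, $A$ and its own random coins, an algorithm has at most $\mathrm e^{O(m\log k)}$ possible outputs. By a union bound and Jensen's inequality,
\[
\Pr\big(\|\hat y-y_p\|\le c_d'\big)\le\mathrm e^{O(m\log k)}\sqrt{d\,\mathrm e^{-cn'}}=o(1).
\]

Given $(p,G)$, one can sample $A$, compute $b$, run the algorithm and check this event in polynomial time. By Lemma \ref{lem:steer}, its probability is also $o(1)$ for the planted network. Since $\|\ys-y_p\|\to0$ and $\|\ys\|\to2^{-d/2}$, part 2 holds with $c_d=c_d'/2$.
\end{proof}

\end{document}
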